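# The Finite Sample Cost of Personalized Treatment Choice with Missing Outcome Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner assigns one of two treatments on the basis of covariates. Outcomes are bounded, a known share $k\le 1/2$ of every covariate group is unobservable, and the conditional treatment effect among observable subjects lies in a convex, symmetric class of continuous functions. Even unlimited data leave a minimax regret of $k/2$. This paper determines how much a sample of size $N$ adds to this, with sample design as a choice variable and without assuming normality. If missing outcomes are unrestricted, then: (i) At the worst covariate value, the excess equals an explicit modulus of the class, up to universal factors in the excess and in $N$. For nonadaptive designs, both factors approach one as regret becomes small. (ii) For $k>0$, the excess vanishes at a finite $N$ if and only if the class has finite dimension $D$. The required $N$ is of order $D/k^2$, and a D-optimal design attains this order. (iii) For $\beta$-Hölder effects on $[0,1]^d$, the excess is of order $\min\{N^{-\beta/(2\beta+d)},(k^2N)^{-\beta/d}\}$. The second term is the rate of noiseless approximation. The main tool is a randomized statistic whose exact distribution depends on a regression function through a single linear functional.

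**Keywords.** Minimax regret, missing data, partial identification, covariates, optimal design.

## 1 Introduction

A planner must decide who should receive a treatment whose effect varies with covariates. She can run an experiment, but part of every covariate group will never take part in one. She is willing to assume that the effect among participants has some structure, for example that it is linear or smooth in the covariates. Missing data impose a regret that no experiment removes. How much more does she lose because her experiment is finite?

Without covariates, Stoye (2007) found a surprising answer: beyond some finite sample size, she loses nothing. He handles finitely many covariate values by solving a separate problem for each, and he lists restrictions across covariates as an open problem. Such restrictions are indispensable. Without them, minimax regret leads to no-data rules as covariates become rich (Stoye 2009). Stoye (2012) analyzes restricted covariate effects and limited validity of experiments, but one at a time.

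This paper treats them together. Let $p$ be the observable share of the population and $k=1-p\le1/2$. The main result, theorem 4, covers every convex, symmetric class of continuous effect functions. It gives matching upper and lower bounds on the excess of minimax regret over $k/2$, evaluated at the worst covariate value. The bounds are relative to the excess, so they remain informative when it is tiny or zero. Further results also cover a known covariate distribution:

- With unrestricted missing outcomes, the value of data drops to zero at a finite sample size exactly when the class is finite dimensional. In dimension $D$, this happens for the best nonadaptive design at $N\sim(\pi/2)D/k^2$ as $k\to0$.
- Fitting a small multiple of $k^2N$ parameters adds no estimation error to the bound $k/2$. For Hölder classes and fixed $k>0$, excess regret therefore falls at rate $N^{-\beta/d}$, as if outcomes were observed without noise. This rate is optimal.
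- Assumptions about unobservable subjects can make a finite sample sufficient even though they leave the limiting value unchanged. In the Hölder model with known covariate distribution, a Lipschitz condition on their treatment effects does so.

The closest earlier results assume normal data with known variance. Stoye (2012) solves the scalar problem by adding normal noise to a threshold rule. Yata (2023), building on Donoho (1994), solves a single binary decision under a fixed design and a convex, centrosymmetric parameter space; see also Montiel Olea, Qiu, and Stoye (2025). The modulus used below is Yata's value formula, optimized over designs. Montiel Olea, Prallon, Qiu, Stoye, and Sun (2026) choose among finitely many experimental sites. They show that, with enough heterogeneity, regret is determined by nearest neighbor extrapolation error alone. This anticipates the disappearance of sampling noise found here.

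Normal approximation does not carry these results over to the present question. In the Hölder model, the rules below use only about $1/k^2$ observations per decision. The error of a normal approximation therefore does not shrink with $N$, whereas excess regret does. Lemma 1 overcomes this by constructing a statistic whose error probability has exactly the normal value and slope along an entire hyperplane of regression functions.

A different route is taken by Montiel Olea, Qiu, and Stoye (2026), who derive limit experiments for parametric models with shrinking identified sets. D'Adamo (2021) and Christensen, Moon, and Schorfheide (2022) compare a rule with an oracle who knows the distribution of observables. The criterion here is ordinary maximal expected regret, as in Manski (2004, 2007).

Section 2.1 sets up the problem, and section 2.2 constructs treatment rules. Section 2.3 characterizes the value function, section 2.4 turns to sample size and design, and section 2.5 to smooth effects. Section 3 concludes. Proofs are in the appendix.

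## 2 Analysis of the Treatment Choice Problem

### 2.1 Setup and Notation

Covariates take values in a compact metric space $\mathcal X$, and treatments in $\{0,1\}$. At each $x\in\mathcal X$, a known share $p\in[1/2,1]$ of subjects is observable. Write $k=1-p$ and, if $k>0$, $\lambda=p/k$. Let $Y_{t1}\in[0,1]$ and $Y_{t0}\in[0,1]$ be the outcomes under treatment $t$ of observable and unobservable subjects. A *state* specifies their distributions given $x$. It determines the treatment effects

$$f(x)=\mathbb E(Y_{11}-Y_{01}\mid x),\qquad \nu(x)=\mathbb E(Y_{10}-Y_{00}\mid x),\qquad \tau=pf+k\nu .$$

The planner knows that $f\in\mathcal F$. Here $\mathcal F$ is a nonempty convex set of continuous functions $\mathcal X\to[-1,1]$ with $\mathcal F=-\mathcal F$. Except in proposition 7, there is no other restriction on states.

A *design* chooses covariates $X_i$ and treatments $T_i$ for $N$ observable subjects, whose outcomes $Y_i$ are independent draws from the corresponding distributions. These choices may be random and may depend on earlier observations. The design is *nonadaptive* if they are all made before any outcome is seen. For a probability measure $\xi$, *$\xi$-sampling* draws the $X_i$ independently from $\xi$ and the $T_i$ by fair coin tosses.

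A *rule* $\delta$ is a measurable map from the sample and a covariate value to a probability of assigning treatment 1. With $g(x)=2\mathbb E\,\delta(\text{sample},x)-1$, expected regret at $x$ is

$$r(x)=\tfrac12\big(|\tau(x)|-\tau(x)g(x)\big).$$

Minimizing over designs and rules, define

$$V_N=\inf\ \sup_{\text{states}}\ \sup_x\, r(x),\qquad V_N(Q)=\inf\ \sup_{\text{states}}\int r\,dQ .$$

The first value applies if the covariate distribution of the target population is unknown, the second if it is known to be $Q$. The values $V_N^\circ$ and $V_N^\circ(Q)$ restrict the infimum to nonadaptive designs.

All four values are at least $k/2$, because data cannot distinguish $(f,\nu)=(0,1)$ from $(0,-1)$. If $f$ were known, Manski's (2007) rule would guarantee $k/2$; it sets $g$ equal to $\lambda f$, truncated to $[-1,1]$. The excess over $k/2$ is thus the cost of having a finite sample.

Throughout, $\|f\|_\infty$ is the supremum norm, $\|f\|_\xi^2=\int f^2d\xi$, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

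### 2.2 Treatment Rules

The results of this section hold for every measurable $f$, whether or not it lies in $\mathcal F$.

Following Schlag (2006), replace each $Y_i$ by a Bernoulli variable $\tilde Y_i$ with mean $Y_i$, and set $W_i=(2T_i-1)(2\tilde Y_i-1)$. Under $\xi$-sampling, the pairs $(X_i,W_i)$ are i.i.d., $W_i=\pm1$, and $\mathbb E(W_i\mid X_i)=f(X_i)$.

Stoye's (2007) rule depends on $\sum_iW_i$, whose distribution involves one parameter. With covariates one needs weighted sums $\sum_i a(X_i)W_i$. Their distributions depend on more than their means, so their signs can be biased even when their means are zero. Suitable randomization removes this dependence.

**Lemma 1** *For all $\theta,\varepsilon\in(0,1)$ there is an $\eta>0$ with the following property. Consider $\xi$-sampling with any $\xi$ and $N$, and let*

$$N\int a^2d\xi\le1-\theta,\qquad \sup|a|\le\eta .$$

*Then there is a continuously distributed, randomized statistic $S$ whose distribution depends on the state only through $z=N\int af\,d\xi$. In every state,*

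$$|\Pr(S<0)-\Phi(-z)|\le\varepsilon\min\{z^2,1/|z|\}.$$

The statistic is

$$S=\sum_{i=1}^N a(X_i)W_i\zeta_i+\sqrt\eta\,U+\sigma U', \tag{1}$$

where the $\zeta_i$, $U$, and $U'$ are independent of each other and of the data. The multipliers $\zeta_i$ satisfy $\mathbb E\sin(\omega\zeta_i)=\omega$ for all small $\omega$. This removes the nuisance parameters from low frequencies of the characteristic function. The variable $U$ has a compactly supported characteristic function, as in Esseen's (1945) smoothing argument, and removes the high frequencies. Finally, $U'$ is standard normal, and $\sigma$ calibrates the slope at $z=0$, as in the normal model of Stoye (2012).

All rules below assign treatment 1 when a statistic of this form is positive.

**Lemma 2** *There is an absolute constant $C$ with the following property. Let $\kappa\in(0,2]$, let $w$ satisfy $\int w^2d\xi\le m$ and $\sup|w|\le m$, and let $N\ge Cm(p/\kappa)^2$. Then under $\xi$-sampling, some rule at $x$ achieves, in every state,*

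$$r(x)\le\frac\kappa2+\Big(\Big|\tau(x)-p\int wf\,d\xi\Big|-\kappa\Big)^+ .$$

*For any $\theta\in(0,1)$, one can replace $C$ by $\pi/(2(1-\theta))$ once $p/\kappa$ exceeds a threshold that depends only on $\theta$.*

The bound has no variance term. With $\kappa=k$, the planner pays only for bias.

**Proposition 3** *Let $p<1$, let $Q$ be any distribution, and let $E$ be an $m$-dimensional space of continuous functions. If $N\ge2Cm\lambda^2$, then some nonadaptive design and rule achieve, in every state,*

$$\int r\,dQ\le\frac k2+\sqrt2\,\inf_{f'\in E}\|f-f'\|_\infty .$$

Bounds of this form are known for recovering a function from noiseless evaluations (Temlyakov 2021). Here, about $\lambda^2$ noisy observations play the role of one exact evaluation.

### 2.3 Value Function

**Definition 1** *For $n>0$, let*

$$\Gamma(n,\xi)=\sup_{f\in\mathcal F}\ \big(k+p\|f\|_\infty\big)\,\Phi\big(-\sqrt n\,\|f\|_\xi\big)-\frac k2,\qquad \Gamma(n)=\inf_\xi\Gamma(n,\xi).$$

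The product inside the supremum is the regret from having to distinguish $(f,\nu)$ from $(-f,-\nu)$ with normal data. Its first factor is the stake, and its second the probability of error. The main result is that $\Gamma$ governs the exact problem.

**Theorem 4** *Let $p\in[1/2,1]$, and let $\mathcal F$ be convex and symmetric as in section 2.1.*

*(i) There is an absolute constant $c>0$ such that, for every $N$,*

$$\tfrac13\,\Gamma(6N)\ \le\ V_N-\frac k2\ \le\ V_N^\circ-\frac k2\ \le\ 2\,\Gamma(cN).$$

*(ii) For each $\varepsilon\in(0,1/2)$ there is a $v_0>0$, depending only on $\varepsilon$, such that $k/2+\Gamma(N)\le v_0$ implies*

$$(1-\varepsilon)\,\Gamma\big((1+\varepsilon)N\big)\ \le\ V_N^\circ-\frac k2\ \le\ (1+\varepsilon)\,\Gamma\big((1-\varepsilon)N\big).$$

*If covariates must be drawn independently from a given $\xi$, both parts hold with $\Gamma(\cdot,\xi)$ in place of $\Gamma$.*

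There is no additive remainder, and no constant depends on $\mathcal X$, $\mathcal F$, or $p$. Part (i) also shows that adaptive recruitment and assignment can gain only universal factors.

As an example, let $\mathcal X$ be a circle of length 1, and let $\mathcal F$ consist of the $L$-Lipschitz functions into $[-1,1]$. Under the uniform design, the least favorable function of small height $b$ is a tent, with $\|f\|^2_\xi=2b^3/(3L)$. Averaging over rotations of the tent shows that no other design improves on this. Maximizing over $b$ and applying part (ii) gives

$$V_N^\circ-\frac k2\ \sim\ \frac{\pi L}{18\,k^2N}\qquad\text{as }k\to0\text{ and }k^3N\to\infty .$$

### 2.4 Optimal Sample Design

The next result says when additional observations become worthless, and how to reach that point quickly.

**Theorem 5** *Let $p\in[1/2,1)$, and let $D\in\{1,2,\dots,\infty\}$ be the dimension of the span of $\mathcal F$. Consider either $V_N$, or $V_N(Q)$ for a $Q$ with full support. Let $N^*$ be the smallest $N$ at which the value equals $k/2$, with $N^*=\infty$ if there is none. Define $N^\circ$ likewise for nonadaptive designs. Then, for an absolute constant $C'$,*

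$$D\lambda^2\le N^*\le N^\circ\le C'D\lambda^2 .$$

*For finite $D$, $N^\circ/(D\lambda^2)\to\pi/2$ as $p\to1$, uniformly in $\mathcal X$, $\mathcal F$, and $Q$. The upper bounds are attained by $\xi$-sampling from a D-optimal design $\xi$.*

A D-optimal design maximizes the determinant of the Gram matrix of a basis of the span. It does not depend on $Q$. Exact attainment of $k/2$ requires the right response to the data at almost every covariate value, however unlikely its neighborhood is. For $D=1$, the constant $\pi/2$ agrees with the threshold in Stoye (2007).

### 2.5 Treatment Choice with Smooth Effects

Let $\mathcal X=[0,1]^d$, and let $Q$ have a density that is bounded above and away from zero. Fix $\beta,L>0$ and let $j=\lceil\beta\rceil-1$. Let $\mathcal F$ contain all functions into $[-1,1]$ whose partial derivatives of order $j$ are $(\beta-j)$-Hölder with constant $L$. Constants in this section may depend on $\beta$, $L$, $d$, and the density bounds, but not on $N$ or $p$.

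**Theorem 6** *For $p\in[1/2,1]$ and $N\ge1$, both $V_N-k/2$ and $V_N(Q)-k/2$ lie between positive constant multiples of*

$$\min\big\{N^{-\beta/(2\beta+d)},\ (k^2N)^{-\beta/d}\big\}.$$

*The upper bound is attained by $Q$-sampling.*

The first term is the usual nonparametric rate. It applies until it falls below $k$. From then on, the planner can use cells that contain about $1/k^2$ subjects each, whatever the values of $\beta$ and $L$. Excess regret falls faster than $1/N$ if $\beta>d$.

This does not contradict lower bounds for estimation, because the rule's cell estimates are not consistent. Missing data already call for randomized assignment, and sampling noise supplies the randomization. Note also that the rate describes maximal regret. It is not a comparison with an oracle at each fixed $f$.

By theorem 5, data never become worthless in this model. That changes if the unobservable subjects are also assumed to respond smoothly.

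**Proposition 7** *Let $p\in[1/2,1)$, and suppose in addition that $\nu$ is known to be $L'$-Lipschitz. There are constants $c'',C''>0$, which may also depend on $L'$, such that*

$$V_N(Q)>k/2\ \text{ if }N\le c''k^{-2-d/\beta},\qquad V_N(Q)=k/2\ \text{ if }N\ge C''k^{-2-d/\beta}.$$

*In the second case, $Q$-sampling and a local polynomial rule attain minimax regret exactly.*

## 3 Summary and Outlook

The finite sample cost of personalized treatment choice with missing data is described, at the worst covariate value, by a single modulus of the model class. Stoye's (2007) finding that this cost vanishes at a finite sample size extends to all finite dimensional classes. With unrestricted missing outcomes, it extends to no others. In Hölder classes, the cost is eventually a pure approximation error, and a smoothness assumption on the missing subjects removes it when the covariate distribution is known.

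Several questions remain. The constants that come from lemma 1 have not been evaluated numerically. For known $Q$, matching bounds on excess regret are given here for Hölder classes but not for every convex class. The share $p$ is known and does not vary with covariates or treatment. Finally, symmetry excludes shape restrictions such as monotonicity, under which adaptive designs might be more useful.

## A Proofs

**Preliminaries** The function $M(z)=1/\Phi(-z)$ is increasing and log-convex, so $M''>0$. Let $\ell_t$ be its tangent line at $t$.

**Lemma 8** *For $t\in[0,1]$, $\ell_t(0)\le2$ and the slope of $\ell_t$ lies in $(0,10]$. There is an absolute $c_0\in(0,1)$ such that, for all such $t$ and all real $z$,*

$$\ell_t(z)^+\,\Phi(-z)\le1-c_0\min\{(z-t)^2,1\}.$$

*Proof.* The first claims follow from convexity, $M(0)=2$, and $M'(1)<10$. The ratio of $1-\ell_t(z)^+/M(z)$ to $\min\{(z-t)^2,1\}$ extends to a positive continuous function on $[0,1]\times\mathbb R$, with value $M''(t)/(2M(t))$ at $z=t$. It tends to 1 as $|z|\to\infty$, uniformly in $t$. Hence it is bounded away from zero. ∎

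Lower bounds use binary outcomes with $\mathbb E(Y_{11}\mid x)=(1+f(x))/2$ and $\mathbb E(Y_{01}\mid x)=(1-f(x))/2$. Then $W_i$ has conditional mean $f(X_i)$ under either treatment. Fix a design, and let $P_f$ be the distribution of the sample. Let $\Delta(f)$ be the total variation distance between $P_f$ and $P_{-f}$. The design's *mean measure* $\xi$ is the average of the distributions of $X_1,\dots,X_N$ under $P_0$.

**Lemma 9** *Let $b=\|f\|_\infty$. For every design and $b<1$,*

$$\Delta(f)\le\sqrt N\,\|f\|_\xi\big/\sqrt{1-b^2}. \tag{2}$$

*There is an absolute $C_1\ge1$ such that, for every nonadaptive design,*

$$\tfrac12(1-\Delta(f))\ge\Phi(-\sqrt N\,\|f\|_\xi)-C_1b. \tag{3}$$

*Proof.* By the chain rule,

$$\mathrm{KL}(P_0\|P_{\pm f})=-\frac N2\int\log(1-f^2)\,d\xi\le\frac{N\|f\|_\xi^2}{2(1-b^2)}.$$

Pinsker's inequality and the triangle inequality give (2).

For (3), condition on the design and put $y^2=\sum_if(X_i)^2$. Since $u\mapsto\Phi(-\sqrt u)$ is convex, it suffices to prove the conditional bound with $y$ in place of $\sqrt N\|f\|_\xi$. This is trivial if $y=0$, $b>1/2$, or $y^2>1/b$. Otherwise write

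$$1-\Delta(f)=\mathbb E_f\min\{1,e^{-2\Lambda}\},\qquad\Lambda=\sum_iW_i\operatorname{artanh}f(X_i).$$

The variable $\Lambda$ has mean $y^2(1+O(b^2))=y^2+O(b)$ and standard deviation $y+O(b)$. Its summands are independent and $O(b)$.

The mean central limit theorem (Goldstein 2010) bounds the Wasserstein-1 distance between a sum of independent centered variables $A_i$ and the normal law of equal variance by $\sum\mathbb E|A_i|^3/\sum\mathbb EA_i^2$. So $\Lambda$ is within $O(b)$ of $\mathcal N(y^2,y^2)$ in that distance. The function $u\mapsto\min\{1,e^{-2u}\}$ is 2-Lipschitz and has expectation $2\Phi(-y)$ under this normal law. ∎

Let $R$ be the supremum of $r(x)$ over states and $x$ for some rule. Given $f\in\mathcal F$, change its sign if necessary so that $f(x)=\|f\|_\infty$ at some $x$. Averaging $r(x)$ over the states $(f,\nu\equiv1)$ and $(-f,\nu\equiv-1)$ gives

$$R\ge\tfrac12\big(k+p\|f\|_\infty\big)\big(1-\Delta(f)\big). \tag{4}$$

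**Lemma 1**

*Step 1: The multipliers.* Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$, and zero outside $[-2,2]$. For $\rho\in(0,1]$, define

$$\psi(\omega)=(\omega-\sin\omega)\chi(\omega/\rho),\qquad q(y)=\frac1{2\pi}\int\psi(\omega)\sin(\omega y)\,d\omega .$$

Both functions are odd, so Fourier inversion gives $\psi(\omega)=\int2q(y)^+\sin(\omega y)\,dy$. The function $u\mapsto\rho^{-3}\psi(\rho u)$ is supported on $[-2,2]$, and its derivatives of orders 0 to 4 are bounded uniformly in $\rho$. Integration by parts gives $|q(y)|=O\big(\rho^4/(1+\rho^4y^4)\big)$.

Let $\mu$ be the sum of a unit mass at 1 and the measure with density $2q^+$. It has total mass $\mu_0=1+O(\rho^3)$ and second moment $1+O(\rho)$. Also, $\int\sin(\omega y)\,d\mu=\omega$ for $|\omega|\le\rho$. Let $\zeta$ be $\mu_0$ times a draw from $\mu/\mu_0$. For small enough $\rho$, depending only on $\theta$,

$$\mathbb E\sin(\omega\zeta)=\omega\quad\text{for }|\omega|\le\omega_0:=\rho/\mu_0,\qquad\mathbb E\zeta=1,\qquad\mathbb E\zeta^2\le1+\theta/2 .$$

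*Step 2: Exactness.* Let $U$ have density proportional to $(\sin(u/4)/u)^4$. It is symmetric with finite variance, and its characteristic function $\varphi_U$ vanishes outside $[-1,1]$. Take $\sqrt\eta\le\omega_0$ and define $S$ by (1), with the $\zeta_i$ distributed as $\zeta$.

If $|\omega|\le\eta^{-1/2}$, then $|\omega a|\le\omega_0$, and step 1 gives

$$\mathbb Ee^{i\omega a(X)W\zeta}=A(\omega)+i\omega z/N,\qquad A(\omega)=\mathbb E\cos(\omega a(X)\zeta).$$

The function $A$ does not depend on the state. For all other $\omega$, $\varphi_U(\sqrt\eta\,\omega)=0$. Hence the distribution of $S$ depends on the state only through $z$. By Fourier inversion, $\Pr(S<0)$ equals

$$H(z)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big[(A(\omega)+i\omega z/N)^N\big]\,\varphi_U(\sqrt\eta\,\omega)\,e^{-\sigma^2\omega^2/2}\,\frac{d\omega}\omega .$$

The possible values of $z$ form the interval $I=\{z:|z|\le N\int|a|\,d\xi\}$. For $z\in I$, $|z|/N\le\eta$, and $|A(\omega)+i\omega z/N|\le1$ whenever $|\omega|\le\eta^{-1/2}$.

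*Step 3: Calibration.* Put $\gamma=N\,\mathbb E\zeta^2\int a^2d\xi\le1-\theta/2$ and $B=2/\varepsilon$. Below, $o(1)$ refers to $\eta\to0$. It is uniform over admissible $(N,\xi,a)$, over $z\in I\cap[-B,B]$, and over $\sigma^2\in[\theta/4,2]$.

Fix $\omega$ and let $y=A(\omega)-1+i\omega z/N$. Since $|1-\cos u-u^2/2|\le u^2\min\{1,u^2\}$ and $\mathbb E\zeta^2<\infty$,

$$y=o(1),\qquad Ny=i\omega z-\gamma\omega^2/2+o(1).$$

Hence $(1+y)^{N-1}$ and $(1+y)^{N-2}$ both equal $e^{i\omega z-\gamma\omega^2/2}+o(1)$. The integrands of $H'$ and $H''$ are dominated by $(1+\omega)e^{-\theta\omega^2/8}$. It follows that

$$-H'(0)=\big(2\pi(\gamma+\sigma^2)\big)^{-1/2}+o(1).$$

For small $\eta$, this exceeds $\phi(0)$ at $\sigma^2=\theta/4$ and is below $\phi(0)$ at $\sigma^2=2$. Choose the smallest $\sigma^2$ in between for which $H'(0)=-\phi(0)$. Then $\gamma+\sigma^2=1+o(1)$. Using $|\sin(\omega z)|/N\le\omega\eta$ to drop the factor $1-1/N$,

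$$H''(z)=\frac1\pi\int_0^\infty\omega\sin(\omega z)e^{-\omega^2/2}d\omega+o(1)=\frac{d^2}{dz^2}\Phi(-z)+o(1).$$

Now $H(z)$ and $\Phi(-z)$ have the same value and slope at zero. Their difference is therefore $o(1)z^2$ on $I\cap[-B,B]$, which gives the claim there for small $\eta$.

Finally, $S$ has mean $z$ and, for small $\eta$, variance at most 2. For $|z|>B$, Chebyshev's inequality gives $|H(z)-\Phi(-z)|\le2/z^2\le\varepsilon/|z|$. ∎

From now on, $\eta(\theta)$ is the constant of lemma 1 for $\varepsilon=\theta c_0/48$. For $t\in[0,1]$,

$$\ell_t(z)^+\min\{z^2,1/|z|\}\le12\min\{z^2,1\}\le24\big(\min\{(z-t)^2,1\}+t^2\big).$$

Lemmas 1 and 8 therefore imply

$$\ell_t(z)^+\Pr(S<0)\le1-\frac{c_0}2\min\{(z-t)^2,1\}+\theta c_0t^2. \tag{5}$$

The same holds with $-z$ in place of $z$ and $\Pr(S>0)$ in place of $\Pr(S<0)$.

**Lemma 2** Set $a=\sqrt{\pi/2}\;pw/(\kappa N)$. Lemma 1 applies if

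$$N\ge\frac{\pi m}{2(1-\theta)}\Big(\frac p\kappa\Big)^2\qquad\text{and}\qquad N\ge\frac{\sqrt{\pi/2}\;m}{\eta(\theta)}\cdot\frac p\kappa .$$

Since $p/\kappa\ge1/4$, both conditions hold for $\theta=1/2$ if $C$ is large enough. For any $\theta$, the first implies the second once $p/\kappa$ is large.

Let $h=(p/\kappa)\int wf\,d\xi=\sqrt{2/\pi}\,z$. Then $\ell_0(z)=2(1+h)$ and $g=1-2\Pr(S<0)$. So (5) with $t=0$ gives

$$(1+\alpha h)^+(1-\alpha g)\le1-\frac{c_0}2\min\{h^2,1\},\qquad\alpha=\pm1. \tag{6}$$

Take $\alpha$ to be the sign of $\tau(x)$. Then $r(x)=|\tau|(1-\alpha g)/2$ and $|\tau|\le\kappa(1+\alpha h)+(|\tau-\kappa h|-\kappa)^+$. The claim follows. ∎

**Proposition 3** By Kiefer and Wolfowitz (1960), a D-optimal design $\xi_E$ exists and satisfies $\|f'\|_\infty^2\le m\|f'\|_{\xi_E}^2$ for all $f'\in E$. Let $\xi=(Q+\xi_E)/2$, and let $K$ be the kernel of the orthogonal projection $\Pi$ onto $E$ in $L^2(\xi)$. Then

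$$\int K(x,\cdot)^2d\xi=K(x,x)\le2m,\qquad|K|\le2m .$$

Lemma 2 with $w=K(x,\cdot)$ and $\kappa=k$ gives $r(x)\le k/2+|f(x)-\Pi f(x)|$. Finally,

$$\int|f-\Pi f|\,dQ\le\sqrt2\,\|f-\Pi f\|_\xi\le\sqrt2\inf_{f'\in E}\|f-f'\|_\infty .\qquad∎$$

**Theorem 4** Write $b=\|f\|_\infty$ and $y=\sqrt n\|f\|_\xi$. Two scaling facts will be used.

First, the supremum defining $\Gamma(n,\xi)$ may be restricted to $y\le1$. Indeed, $\Phi(-y)<y\phi(y)$ for $y\ge1$, so $y\Phi(-y)$ decreases there, and replacing $f$ by $f/y$ does not lower the objective. Second, replacing $f$ by $f/2$ shows that

$$k/2+\Gamma(n/4,\xi)\le2\big(k/2+\Gamma(n,\xi)\big). \tag{7}$$

*Step 1: A general upper bound.* Fix $\xi$, $\theta\in(0,1/2]$, and $n\le(1-\theta)^3N$. Put

$$e=\Gamma(n,\xi),\qquad v=k/2+e,\qquad\rho^2=\frac n{(1-\theta)^2N}\le1-\theta,\qquad\eta=\eta(\theta).$$

The claim is that if $\rho^2v\le\theta\eta/10$, then some rule achieves $r(x)\le v+2\theta e$ under $\xi$-sampling, for all $x$ and all states. If $v=0$, then $\tau\equiv0$ in every state, so assume $v>0$.

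Fix $x$. For $u\ge0$, consider the supremum of $k+pf(x)$ over those $f\in\mathcal F$ with $y\le u$. This function of $u$ is concave and lies below the convex function $vM(u)$. Some affine function therefore lies between the two on $[0,\infty)$. Let $t\ge0$ minimize the gap between $vM$ and that affine function. Then $v\ell_t$ lies weakly above the affine function on $[0,\infty)$, so

$$k+pf(x)\le v\ell_t(y)\qquad\text{for all }f\in\mathcal F. \tag{8}$$

Taking $f=0$ gives $v\ell_t(0)\ge k\ge0$. This forces $t\phi(t)\le\Phi(-t)$, hence $t\le1$. Lemma 8 at $z=0$ now gives $k/2\le v(1-c_0t^2)$, that is,

$$c_0vt^2\le e. \tag{9}$$

Applying (8) to $\pm f$ at every $x$ gives $k+pb\le2v+10vy$. Since $p\ge1/2$,

$$b\le4e+20vy\qquad\text{for all }f\in\mathcal F. \tag{10}$$

Next, (8) is converted into a statement about bounded weights. Let $\mathcal A$ be the set of $a\in L^2(\xi)$ with $N\int a^2d\xi\le\rho^2$ and $|a|\le\eta$. Given $f\in\mathcal F$, let $a_0=\rho f/(\sqrt N\|f\|_\xi)$, or $a_0=0$ if $\|f\|_\xi=0$. Truncate $a_0$ to $[-\eta,\eta]$ to obtain $a\in\mathcal A$. Since $(|a_0|-\eta)^+\le a_0^2/(4\eta)$, (10) gives

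$$N\int af\,d\xi\ \ge\ \frac y{1-\theta}-\frac{\rho^2b}{4\eta}\ \ge\ (1+\theta)y-\frac{\rho^2e}\eta-\frac{5\rho^2vy}\eta\ \ge\ y-\frac{\rho^2e}\eta .$$

The slope of $v\ell_t$ is at most $10v$, so (8) implies

$$k+pf(x)-v\ell_t\Big(N\int af\,d\xi\Big)\le\theta e. \tag{11}$$

The left side is affine and continuous in each of $f$ and $a$, where the convex set $\mathcal A$ carries the weak topology and is compact. By the minimax theorem (Sion 1958), a single $a\in\mathcal A$ satisfies (11) for all $f\in\mathcal F$. The triples $(x,t,a)\in\mathcal X\times[0,1]\times\mathcal A$ that satisfy (9) and this property form a compact metrizable set, so $(t,a)$ can be chosen measurably in $x$.

At $x$, use the statistic of lemma 1 with these weights. If $\tau(x)\ge0$, then (11), (5), and (9) give

$$r(x)=\tau(x)\Pr(S<0)\le v\ell_t(z)^+\Pr(S<0)+\theta e\le v+\theta c_0vt^2+\theta e\le v+2\theta e .$$

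If $\tau(x)<0$, apply (11) to $-f$ and use the reflected form of (5). This proves the claim.

*Step 2: The upper bounds.* For (i), take $\theta=1/2$ and $n=cN$ with $c=\min\{1/8,\eta(1/2)/40\}$. Since $v\le1/2$, step 1 applies to every $\xi$.

For (ii), take $\theta=\varepsilon/3$ and $n=(1-\varepsilon)N$. By (7), every $\xi$ that is close enough to optimal for $\Gamma(n)$ has $v\le3v_0$. So step 1 applies if $v_0\le\theta\eta(\theta)/30$.

*Step 3: The lower bound in (i).* Fix any design and rule, with mean measure $\xi$ and maximal regret $R$. Let $n=6N$, and take $f\in\mathcal F$ with $y\le1$. By (2), $\Delta(f/2)\le y/\sqrt{18}\le y/4$. By (4),

$$2R-k\ge(k+pb/2)(1-y/4)-k\ge\tfrac38\big(pb-\tfrac23ky\big).$$

On $[0,1]$, $2\Phi(y)-1\ge2y/3$. Therefore $2(k+pb)\Phi(-y)-k\le pb-\frac23ky$. Taking the supremum over $f$ yields

$$R-k/2\ge\tfrac13\Gamma(6N,\xi). \tag{12}$$

*Step 4: The lower bound in (ii).* Fix a nonadaptive design and a rule. Step 2 and (7) give $V_N^\circ\le3v_0$, so it suffices to consider $R\le4v_0$. Let $n=(1+\varepsilon)N$, and take $f\in\mathcal F$ with $y\le1$. By (12), $(k+pb)\Phi(-\sqrt6)\le3R\le12v_0$. For small enough $v_0$, this implies

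$$k+pb\le\varepsilon^2/(44C_1).$$

Now $\sqrt N\|f\|_\xi\le(1-\varepsilon/4)y$ and $\phi(1)>1/5$. So (3) and (4) give

$$R\ge(k+pb)\big(\Phi(-y)+\varepsilon y/20-C_1b\big).$$

If $y\ge20C_1b/\varepsilon$, then $R\ge(k+pb)\Phi(-y)$. Otherwise, $\Phi(-y)\ge(1-y)/2$ gives

$$R-\frac k2\ \ge\ \frac{pb}2-\frac{11C_1(k+pb)b}\varepsilon\ \ge\ (1-\varepsilon)\frac{pb}2\ \ge\ (1-\varepsilon)\Big((k+pb)\Phi(-y)-\frac k2\Big).$$

Since also $R\ge k/2$, it follows that $R-k/2\ge(1-\varepsilon)\Gamma(n,\xi)$.

Each step compares a design with its own $\xi$, which proves the theorem's last sentence. ∎

**Theorem 5** For the upper bounds, let $D<\infty$. Argue as in proposition 3, with $E$ the span of $\mathcal F$ and $\xi=\xi_E$. Then $\Pi f=f$, and lemma 2 with $m=D$ and $\kappa=k$ gives $r(x)\le k/2$ everywhere. It suffices that $N\ge CD\lambda^2$ or, for large $\lambda$, that $N\ge\pi D\lambda^2/(2(1-\theta))$.

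For the lower bounds, it is enough to treat $V_N(Q)\le V_N$. Fix a design and a rule, and let $R_Q$ be the maximum of $\int r\,dQ$ over states. For $\nu(x)=\pm1$,

$$2r\ge(pf+k\nu)(\nu-g)=k+\nu(pf-kg)-pfg .$$

The function $g$ does not depend on $\nu$, so Nature can choose $\nu$ to be the sign of $pf-kg$. Average the resulting bounds for $f$ and $-f$. The two corresponding functions $g$ differ by at most $2\Delta(f)$, so

$$2R_Q-k\ge\int\big(p|f|-k\Delta(f)\big)^+dQ-p\|f\|_\infty\Delta(f). \tag{13}$$

Let $E$ be an $m$-dimensional space spanned by elements of $\mathcal F$, with $m\le D$ finite. Then $\mathcal F$ contains a neighborhood of zero in $E$.

There is an $f_0\in E$ with $\|f_0\|_\infty=1$ and $\|f_0\|_\xi^2\le1/m$, where $\xi$ is the mean measure. This is clear if $\|\cdot\|_\xi$ is degenerate on $E$. Otherwise the projection kernel has $\int K(x,x)\,d\xi=m$, and one rescales $K(x_0,\cdot)$ for a point with $K(x_0,x_0)\ge m$.

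Suppose that $\sqrt{N/m}<\lambda$. By (2), there is a $\rho<1$ such that $\Delta(bf_0)\le\rho\lambda b$ for all small $b>0$, uniformly over designs. Then (13) gives

$$2R_Q-k\ge pb\int(|f_0|-\rho)^+dQ-p\lambda b^2 .$$

Because $Q$ has full support, the integral is positive on the unit sphere of $E$. By compactness, it is bounded away from zero there. A small fixed $b$ therefore shows that $V_N(Q)>k/2$. Hence $N^*\ge m\lambda^2$ for every finite $m\le D$.

For nonadaptive designs, (3) gives $\Delta(bf_0)\le b\big(\sqrt{2N/(\pi m)}+2C_1\big)$. The same argument yields $N^\circ\ge(\pi/2)D(\lambda-2C_1)^2$ whenever $\lambda>2C_1$. ∎

**Theorem 6**

*Upper bound.* Divide $\mathcal X$ into $J^d$ equal cubes. Let $\Pi$ be the $L^2(Q)$ projection onto functions that are polynomials of degree less than $\beta$ on each cube. Write $\operatorname{av}$ for the $Q$-average over a cube. By equivalence of norms in finite dimensions and the density bounds, there is a $c_2>0$, independent of $J$, such that every such polynomial $h$ satisfies

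$$\operatorname{av}h^2\ge c_2\sup_{\text{cube}}h^2. \tag{14}$$

Hence the kernel of $\Pi$ satisfies the conditions of lemma 2 with $m=O(J^d)$, and $\Pi$ is bounded in the supremum norm, uniformly in $J$. Taylor's theorem gives $\|f-\Pi f\|_\infty=O(J^{-\beta})$ on $\mathcal F$.

Let $\kappa\in(0,2]$ with $\kappa\ge k$, and take the largest $J$ that lemma 2 permits. Then

$$\sup_xr(x)\le\kappa/2+O\big((\kappa^2N)^{-\beta/d}\big).$$

If no $J\ge1$ is permitted, then $\kappa^2N$ is bounded and this inequality is trivial. The choices $\kappa=k+N^{-\beta/(2\beta+d)}$ and, for $k>0$, $\kappa=k$ give the two rates.

*Lower bound.* This is Assouad's argument (Tsybakov 2009), keeping track of the term $k/2$. On cube $i$, place a rescaled copy $\psi_i\ge0$ of a fixed smooth bump supported in the cube's interior, with height $b=c_3J^{-\beta}\le1/2$. For small $c_3$, all functions $f_\alpha=\sum_i\alpha_i\psi_i$ with $\alpha_i=\pm1$ lie in $\mathcal F$. Set $\nu=\alpha_i$ on cube $i$.

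Let $\Delta_i$ be the total variation distance caused by flipping $\alpha_i$, averaged over uniform $\alpha$. Under any design, the Kullback–Leibler divergence caused by the flip is at most $3b^2$ times the expected number of subjects in cube $i$. Pinsker's inequality gives $\sum_i\Delta_i^2\le\frac32Nb^2$. Averaging regret over $\alpha$ and applying the Cauchy–Schwarz inequality,

$$2R_Q\ge\sum_i(1-\Delta_i)\int_{\text{cube }i}(k+p\psi_i)\,dQ\ \ge\ k+c_4b-C_4(k+b)\,b\sqrt{N/J^d} \tag{15}$$

for constants $c_4,C_4>0$. Let $J$ be the smallest integer with $J^d\ge C_5k^2N$ and $J^{d+2\beta}\ge C_5N$. For a large constant $C_5$, (15) gives $2R_Q-k\ge c_4b/2$, and $b$ has the asserted order. Since $V_N(Q)\le V_N$, this completes the proof. ∎

**Proposition 7** The constant functions $\nu=\pm1$ remain admissible, so $V_N(Q)\ge k/2$. Repeating the preceding lower bound with $\nu\equiv0$ gives (15) with the terms in $k$ deleted. Thus $V_N(Q)$ is at least a constant times $N^{-\beta/(2\beta+d)}$, which proves the first claim.

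For the second claim, use the local polynomial rule with $\kappa=k$. Put

$$h=\lambda\Pi f,\qquad u=\lambda(f-\Pi f),\qquad\varepsilon=\min\{1/8,\ c_0/4,\ c_0c_2/256\}.$$

Choose $J=O(k^{-1/\beta})$ so large that $|u|\le\varepsilon$ and $\nu$ varies by at most $1/4$ on each cube. Lemma 2 applies once $N$ exceeds a constant times $J^d\lambda^2=O(k^{-2-d/\beta})$.

Let $\alpha(x)=1$ if $\tau(x)\ge0$, and $\alpha(x)=-1$ otherwise. Then $\tau/k=h+u+\nu$, and $(h+\nu)(\alpha-g)\le(1+\alpha h)(1-\alpha g)$. So (6) gives

$$\frac{2r}k=(h+u+\nu)(\alpha-g)\le1-\frac{c_0}2\min\{h^2,1\}+u(\alpha-g). \tag{16}$$

Using both signs in (6) also gives $|h-g|\le hg$. Where $|h|\le1/8$, it follows that $|g|\le2|h|$ and $|h-g|\le2h^2$.

It remains to show that $\operatorname{av}(2r/k)\le1$ on each cube. Let $\bar h$ be the supremum of $|h|$ on the cube.

(i) Suppose that $\bar h\ge1/8$. By (14),
$$\operatorname{av}\min\{h^2,1\}\ge\frac{\operatorname{av}h^2}{\max\{\bar h^2,1\}}\ge\frac{c_2}{64}.$$
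The last term in (16) is at most $2\varepsilon\le c_0c_2/128$, so the claim holds.

(ii) Suppose that $\bar h<1/8$ and $\alpha$ is constant on the cube. The residual $u$ is orthogonal to both $\alpha$ and $h$ there. Hence
$$\operatorname{av}u(\alpha-g)=\operatorname{av}u(h-g)\le2\varepsilon\operatorname{av}h^2\le\frac{c_0}2\operatorname{av}h^2,$$
and (16) gives the claim.

(iii) Suppose that $\bar h<1/8$ and $\alpha$ takes both values. Then $\tau/k$ changes sign on the cube and varies by at most $2\bar h+2\varepsilon+1/4\le3/4$. So $|\tau|/k\le3/4$ and $|g|\le1/4$ throughout the cube, and $2r/k\le15/16$.

Summing over cubes gives $\int r\,dQ\le k/2$ in every state. ∎
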